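\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\one}{{\bf 1}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Exact Step-Size Range and Worst-Case Error Correlation of Tabular Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal-difference (TD) learning estimates the value of each state from the estimates at other states, so its errors at different states are dependent. We ask how they are correlated, for tabular TD-learning with i.i.d.\ observations, constant step-size $\alpha$ and discount factor $\gamma$. The limiting correlations turn out to be nonnegative, even when $\alpha>1$. From this we deduce that TD-learning is stable on every Markov decision process, in mean square or almost surely, if and only if $\alpha\le 2/(1+\gamma^2)$. This exceeds the previously known range $\alpha<2/(1+\gamma)$. Beyond it, the iterates can diverge although the mean recursion is Schur stable. We then show that the worst-case ratio between the spectral norm of the limiting error correlation matrix and the largest variance of the return is exactly
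\[
\frac{\alpha(1-\gamma^2)}{(1-\gamma\sqrt\kappa)\,(2-\alpha(1+\gamma^2))},
\]
where $\kappa\in[1,\gamma^{-2})$ measures how far the sampling distribution is from being stationary. For $\kappa\ge\gamma^{-2}$ the ratio is unbounded. Finite-time bounds with optimal leading constants follow for the final iterate and, under stationary sampling, for the averaged iterate.
\end{abstract}

\begin{keyword}
Reinforcement learning, TD-learning, mean-square stability, Lyapunov equation, over-relaxation
\end{keyword}

\end{frontmatter}

\section{Introduction}
Temporal-difference (TD) learning~\citep{sutton1988} is the basic model-free method for policy evaluation. Its finite-time behavior has been studied extensively, with linear features~\citep{bhandari2021,lakshminarayanan2018,kobeissi2026} and in the tabular case~\citep{li2024,peng2026,sharifnassab2026}. Lee and Kim~\citep{lee2022} treat the tabular algorithm as a stochastic linear system whose mean matrix is Schur stable for every step-size $\alpha\in(0,1)$. They propagate the whole error correlation matrix
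\[
X_k=\E[(V_k-V^\pi)(V_k-V^\pi)^\top],
\]
and bound its spectral norm by a quantity that grows at least quadratically with the number of states. In the end, only the trace of $X_k$ is used.

In this paper, we ask what lies off the diagonal of this matrix. Can the errors at two states be negatively correlated in the limit? Can bootstrapping align the errors at many states, so that the spectral norm of $X_k$ really grows with their number?

The answer to the first question is no, and this fact determines the admissible step-sizes. When $\alpha>1$, the updated state and its successor enter the update with opposite signs. A nonnegative correlation between their errors then reduces the variance. As a result, the usual condition $|1-\alpha|+\alpha\gamma<1$ can be replaced by $(1-\alpha)^2+(\alpha\gamma)^2\le1$, that is, by
\[
\alpha\le\alpha^*:=\frac{2}{1+\gamma^2}.
\]
We prove that this range is exact: for every larger step-size, TD-learning diverges almost surely on some ergodic chain whose mean recursion is a contraction (\cref{thm:threshold}).

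The answer to the second question depends on the sampling distribution. Suppose that one transition increases the probability of any state by a factor of at most $\kappa$, so that stationary sampling corresponds to $\kappa=1$. We find the worst-case spectral norm of $\lim_k X_k$ in closed form (\cref{thm:gain}). For $\alpha<\alpha^*$, it is bounded independently of the number of states exactly when $\kappa\gamma^2<1$.

Both results concern the i.i.d.\ observation model of~\citep{lee2022}. For the first one this restriction is essential, since the range $\alpha\le\alpha^*$ fails along a single trajectory (\cref{ex:cycle}).

\section{Related works}
For linear features of norm at most one and stationary i.i.d.\ sampling, \citep{bhandari2021} used a problem-dependent constant step-size, and \citep{lakshminarayanan2018} obtained a problem-independent range. The widest range we know of is $\alpha<2/(1+\gamma)$, due to Kobeissi and Berthier~\citep{kobeissi2026}, who also showed that it cannot be enlarged for general features. The same constant is the classical bound of Chazan and Miranker~\citep{chazan1969} for asynchronous over-relaxation. Randomized relaxation of nonsymmetric systems was analyzed in~\citep{frommer2023} with weighted $\ell_1$ norms. Related $\ell_1$ arguments cover tabular TD-learning with $\alpha\le1$~\citep{sharifnassab2026}.

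Exact recursions for the second moments of TD-learning were given in~\citep{hu2019}. They reduce the stability of a given instance to a spectral radius, but do not evaluate it over all instances. A covariance equation for synchronous TD-learning with $\alpha\le1$ appears in~\citep{amortila2020}. Pan and Sch\"olkopf~\citep{pan2026} bounded the limiting variance at each single state by that of Monte Carlo estimation. They pointed to weak dependence between value estimates as a source of variance reduction. Near-minimax bounds in the maximum norm were proved in~\citep{li2024} for synchronous sampling and in~\citep{peng2026} for Markovian sampling.

Several of our tools are borrowed. Viewing a second-moment operator as a Lyapunov operator plus a positive perturbation is standard in stochastic control~\citep{damm2004}. The Bellman equation for the variance of the return is due to Sobel~\citep{sobel1982}. Identity~\eqref{eq:balance} below is a stationary form of the expansion of a squared TD update used, for example, in~\citep[Section~4.6.3]{chen2026}. The condition $\kappa\gamma^2<1$ is the one under which the weighted-norm contraction argument of~\citep{tsitsiklis1997} survives a change of sampling distribution. To our knowledge, the threshold $2/(1+\gamma^2)$, the sign argument behind it, and the exact worst-case spectral norm are new.

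\section{Preliminaries}

\subsection{Notation}
We write $e_s$ for the $s$-th basis vector, $\one$ for the all-ones vector, and $\diag(h)$ for the diagonal matrix with diagonal $h$. Inequalities $\ge$ between vectors or matrices are entrywise, while $X\succeq0$ means that $X$ is symmetric positive semidefinite. The largest and smallest entries of a vector $h$ are $h_{\max}$ and $h_{\min}$. The largest eigenvalue, spectral radius and trace are denoted by $\lambda_{\max}$, $\spr$ and $\tr$. Finally, $t_+:=\max\{t,0\}$.

\subsection{Markov decision problem}
Consider a Markov decision process (MDP) with states $\cS=\{1,\ldots,n\}$, finitely many actions, rewards $r(s,a,s')$ and discount factor $\gamma$. Fix a policy $\pi$, and let $P$ be the state transition matrix it induces. Let $V^\pi(s)$ and $g_s$ be the mean and the variance of the discounted return from state $s$. If $|r|\le1$, then $g_{\max}\le(1-\gamma)^{-2}$.

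By the Bellman equation, $\xi:=r(s,a,s')+\gamma V^\pi(s')-V^\pi(s)$ has mean zero given $s$. Put $\omega_s:=\E[\xi^2\,|\,s]$. Along a trajectory, the centered return is the sum of the martingale differences $\gamma^t\xi_t$. This gives Sobel's formula~\citep{sobel1982}
\begin{align}
g=(I-\gamma^2P)^{-1}\omega. \label{eq:sobel}
\end{align}

\subsection{TD-learning}
\begin{algorithm}[h!]
\caption{Tabular TD-learning with i.i.d.\ observations}
\begin{algorithmic}[1]
\State Choose $V_0\in\R^n$.
\For{$k=0,1,\ldots$}
\State Independently of the past, draw $s_k\sim d$, $a_k\sim\pi(\cdot|s_k)$ and a successor $s_k'$ of $(s_k,a_k)$.
\State $V_{k+1}=V_k+\alpha\{r(s_k,a_k,s_k')+\gamma V_k(s_k')-V_k(s_k)\}e_{s_k}$
\EndFor
\end{algorithmic}\label{algo:TD}
\end{algorithm}

We study \cref{algo:TD} under the following conditions.
\begin{assumption}
We have $n\ge2$, $\gamma\in(0,1)$, $\alpha>0$ and $d_{\min}>0$, and $V_0$ is deterministic.
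\end{assumption}
The chain need not be irreducible, and $d$ need not be stationary. We say that $d$ has \emph{mismatch at most $\kappa$} if
\begin{align}
\sum_{s}d_sP_{su}\le\kappa\, d_u\qquad\text{for all }u\in\cS. \label{eq:mismatch}
\end{align}
Necessarily $\kappa\ge1$, and \eqref{eq:mismatch} holds with $\kappa=1$ exactly when $d$ is stationary.

\section{Linear System Model of TD-learning}
The following quantities are used throughout.
\begin{definition}$\,$
\begin{enumerate}
\item System matrices: $D:=\diag(d)$, $K:=D(I-\gamma P)$ and $A:=I-\alpha K$.
\item Rate of the mean: $\rho:=1-\alpha d_{\min}(1-\gamma)$.
\item Critical step-size: $\alpha^*:=2/(1+\gamma^2)\in(1,2)$.
\item Rate of the second moment: $\eta:=1-d_{\min}(1-\theta)$, where $\theta:=(1-\alpha)^2+\alpha^2\gamma^2+2\alpha\gamma(1-\alpha)_+$.
\end{enumerate}
\end{definition}
Note that $\theta,\eta\in(0,1)$ for $\alpha<\alpha^*$, and $\theta=\eta=1$ for $\alpha=\alpha^*$.

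Let $\xi_k$ be the value of $\xi$ at the $k$-th observation. The error $x_k:=V_k-V^\pi$ obeys
\begin{align}
x_{k+1}=A_kx_k+\alpha\xi_ke_{s_k},\qquad A_k:=I-\alpha e_{s_k}(e_{s_k}-\gamma e_{s_k'})^\top, \label{eq:system}
\end{align}
where $\E[A_k]=A$. The bound $\|A\|_\infty\le\rho$ is proved in~\citep{lee2022} for $\alpha<1$. It extends as follows; the proof is in \ref{app:mean}.
\begin{lemma}\label{lem:mean}
If $d$ is stationary and $\alpha\le2$, then $\|A\|_\infty\le\rho$ and $\|A\|_2\le\rho$.
\end{lemma}

Under stationary sampling, the mean recursion therefore does not detect $\alpha^*$. We keep the random matrices in~\eqref{eq:system} and define, on symmetric matrices, the linear operator
\begin{align}
\cL(X):=\E[A_kXA_k^\top]=X-\alpha(KX+XK^\top)+\alpha^2D\diag(Q(X)), \label{eq:L}
\end{align}
where the vector $Q(X)$ has entries
\begin{align}
Q(X)_s:=\sum_uP_{su}(e_s-\gamma e_u)^\top X(e_s-\gamma e_u)=X_{ss}-2\gamma(PX)_{ss}+\gamma^2\sum_uP_{su}X_{uu}. \label{eq:Q}
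\end{align}
If $X\succeq0$, then $\cL(X)\succeq0$ and $Q(X)\ge0$. The diagonal of~\eqref{eq:L} reads
\begin{align}
\cL(X)_{ss}=(1-d_s)X_{ss}+d_s\Big\{(1-\alpha)^2X_{ss}+2\alpha(1-\alpha)\gamma(PX)_{ss}+\alpha^2\gamma^2\sum_uP_{su}X_{uu}\Big\}. \label{eq:Ldiag}
\end{align}
The last term of~\eqref{eq:L} is diagonal because each update changes a single entry. This lets us use the continuous-time Lyapunov equation without any approximation.

\begin{lemma}\label{lem:lyap}
Let $\nu>-2d_{\min}(1-\gamma)$ and $\nu X+KX+XK^\top=W$. Then
\[
X=\int_0^\infty e^{-\nu t}e^{-Kt}We^{-K^\top t}\,dt .
\]
Moreover, $W\ge0$ implies $X\ge0$, and $W\succeq0$ implies $X\succeq0$.
\end{lemma}
\begin{proof}
The matrix $I-K=I-D+\gamma DP$ is nonnegative, with row sums at most $1-d_{\min}(1-\gamma)$. Hence $e^{-Kt}=e^{-t}e^{(I-K)t}$ is nonnegative, and $\|e^{-Kt}\|_\infty\le e^{-d_{\min}(1-\gamma)t}$. The formula follows by integrating the derivative of $e^{-\nu t}e^{-Kt}Xe^{-K^\top t}$ over $[0,\infty)$. Both implications can be read off from it.
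\end{proof}

The next lemma contains the sign argument.
\begin{lemma}[Nonnegative correlations]\label{lem:sign}
Let $\alpha\le\alpha^*$, $\lambda\ge\eta$ and $X\succeq0$. Suppose that $\lambda X-\cL(X)$ is a nonnegative diagonal matrix. Then $X\ge0$, and $\cL(X)_{ss}\le\eta\max_uX_{uu}$ for every $s$.
\end{lemma}
\begin{proof}
Put $\nu=(\lambda-1)/\alpha$. By~\eqref{eq:L},
\[
\nu X+KX+XK^\top=\alpha D\diag(Q(X))+\alpha^{-1}(\lambda X-\cL(X))\ge0 .
\]
Since $\theta\ge(1-\alpha+\alpha\gamma)^2>1-2\alpha(1-\gamma)$, we have $\nu\ge-d_{\min}(1-\theta)/\alpha>-2d_{\min}(1-\gamma)$. \cref{lem:lyap} gives $X\ge0$.

Let $m=\max_uX_{uu}$. As $X\succeq0$ and $X\ge0$, all entries of $X$ lie in $[0,m]$. The middle term in the braces of~\eqref{eq:Ldiag} is then at most $2\alpha\gamma(1-\alpha)_+m$. Thus $\cL(X)_{ss}\le(1-d_s+d_s\theta)m\le\eta m$, where we used $\theta\le1$.
\end{proof}

\begin{lemma}\label{lem:contraction}
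If $\alpha\le\alpha^*$, then $\spr(\cL)<1$ and $\tr\cL^k(I)\le3n(k+1)\eta^k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
A linear map that preserves a proper cone has an eigenvector in that cone whose eigenvalue is its spectral radius~\citep[Chapter~1, Theorem~3.2]{berman1994}. Hence $\cL(X)=\spr(\cL)X$ for some nonzero $X\succeq0$. Choose $s$ with $X_{ss}=m:=\max_uX_{uu}>0$. If $\spr(\cL)\ge\eta$, then \cref{lem:sign} yields $\spr(\cL)m\le\eta m$. So $\spr(\cL)\le\eta$ in all cases, which proves the first claim for $\alpha<\alpha^*$.

Now let $\alpha=\alpha^*$, and suppose that $\spr(\cL)=1$. Then $X\ge0$ by \cref{lem:sign}. Since $(1-\alpha)^2+\alpha^2\gamma^2=1$, equation~\eqref{eq:Ldiag} becomes
\[
2\alpha(\alpha-1)\gamma\sum_uP_{su}X_{su}+\alpha^2\gamma^2\sum_uP_{su}(m-X_{uu})=0 .
\]
Take $u$ with $P_{su}>0$. Then $X_{su}=0$ and $X_{uu}=m$, and in particular $u\ne s$. By~\eqref{eq:L}, the matrix $KX+XK^\top$ is diagonal. Its $(s,u)$ entry gives
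\[
0=(d_s+d_u)X_{su}=\gamma d_s(PX)_{su}+\gamma d_u(PX)_{us}\ge\gamma d_sP_{su}m>0,
\]
which is a contradiction.

For the second claim, take $\lambda>\eta$ and put $Y=\sum_{j\ge0}\lambda^{-j}\cL^j(I)\succeq0$. Then $\lambda Y-\cL(Y)=\lambda I$. By \cref{lem:sign}, the largest diagonal entry $m'$ of $Y$ satisfies $\lambda m'-\lambda\le\eta m'$. As $\cL^k(I)\preceq\lambda^kY$, we get $\tr\cL^k(I)\le n\lambda^{k+1}/(\lambda-\eta)$. For $k\ge1$, choose $\lambda=\eta(1+1/k)$ and use $(1+1/k)^k\le3$. The case $k=0$ is trivial.
\end{proof}

\section{Stability Analysis: Exact Step-Size Range}
Let $\Phi_k:=A_{k-1}\cdots A_0$, and decompose the error as
\begin{align}
x_k=\Phi_kx_0+z_k, \label{eq:split}
\end{align}
where $z_k$ solves~\eqref{eq:system} with $z_0=0$. The vector $z_k$ has mean zero and is independent of the $k$-th observation. Therefore $Z_k:=\E[z_kz_k^\top]$ satisfies
\begin{align}
Z_{k+1}=\cL(Z_k)+\alpha^2D\diag(\omega),\qquad Z_0=0. \label{eq:Z}
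\end{align}
We also have $\E[\Phi_k\Phi_k^\top]=\cL^k(I)$, so that
\begin{align}
\E[\|\Phi_k\|_2^2]\le\tr\cL^k(I). \label{eq:Phi}
\end{align}

\begin{theorem}\label{thm:threshold}$\,$
\begin{enumerate}
\item Let $\alpha\le2/(1+\gamma^2)$. For every MDP, policy and sampling distribution, $\Phi_k\to0$ exponentially fast, in mean square and almost surely. Moreover, $X_k=\E[x_kx_k^\top]$ converges to a matrix $X_\infty$ that does not depend on $V_0$, and all entries of $X_\infty$ are nonnegative.
\item Let $\alpha>2/(1+\gamma^2)$. There is an irreducible aperiodic chain, with stationary sampling and zero rewards, for which $\|A\|_\infty=\rho<1$ and yet, for every $V_0\neq0$, almost surely $\|V_k\|_2\to\infty$ exponentially fast.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, \cref{lem:contraction} allows us to choose $\lambda\in(\spr(\cL),1)$. By~\eqref{eq:Phi}, the sum $\sum_k\lambda^{-k}\|\Phi_k\|_2^2$ has finite expectation. This gives both modes of convergence. By~\eqref{eq:Z}, $Z_k$ increases in the semidefinite order to
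\begin{align}
X_\infty:=\sum_{j\ge0}\cL^j(\alpha^2D\diag(\omega)),\qquad\text{and}\qquad X_\infty-\cL(X_\infty)=\alpha^2D\diag(\omega). \label{eq:Xinf}
\end{align}
Then $X_k\to X_\infty$ by~\eqref{eq:split}, and \cref{lem:sign} with $\lambda=1$ gives $X_\infty\ge0$.

The second statement is proved in \ref{app:divergence}, using the random walk on a large complete graph.
\end{proof}

For $\alpha<2/(1+\gamma)$ we have $|1-\alpha|+\alpha\gamma<1$, and the iterates are bounded for every sequence of observations. The next example, of a kind familiar from the theory of over-relaxation, shows that no argument valid for every sequence can go beyond $2/(1+\gamma)$.

\begin{example}\label{ex:cycle}
Let $\alpha>2/(1+\gamma)$. Consider the deterministic cycle $1\to2\to3\to1$ with zero rewards and uniform $d$. The equation $t^3=\alpha-1+\alpha\gamma t$ has a root $t>1$. Start from $V_0=(1,-t,t^2)^\top$ and update the states in the order $1,2,3,1,\ldots$ of the trajectory. The first update replaces $1$ by $-t^3$, so the values at states $2,3,1$ become $-t\,(1,-t,t^2)$. By induction, $\|V_k\|_2=t^k\|V_0\|_2$.

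Under i.i.d.\ sampling, the first $k$ updates follow this order with probability $3^{-k}$. Hence $\E[\|V_k\|_2^p]\to\infty$ whenever $t^p>3$. If also $\alpha\le\alpha^*$, then nevertheless $V_k\to0$ in mean square and almost surely.
\end{example}

\cref{lem:contraction} also applies when the sampled target is replaced by its expectation. The resulting method is randomized successive over-relaxation for an M-matrix.

\begin{corollary}\label{cor:sor}
Let $J\ge0$ be irreducible with $\spr(J)=\gamma\in(0,1)$, and let $b\in\R^n$. At each step, draw $s\sim d$ independently and replace $x_s$ by $(1-\alpha)x_s+\alpha(Jx+b)_s$. If $0<\alpha\le2/(1+\gamma^2)$, then the iterates converge to $(I-J)^{-1}b$ exponentially fast, in mean square and almost surely.
\end{corollary}
\begin{proof}
After scaling the coordinates by the Perron vector of $J$, we may assume that $J=\gamma P$ with $P$ stochastic. At step $k$, the error is multiplied by $\E[A_k\,|\,s_k]$. Let $\cL_0$ be the second-moment operator of this random matrix. Jensen's inequality gives $\cL_0(X)\preceq\cL(X)$ for $X\succeq0$. By induction, $\cL_0^k(I)\preceq\cL^k(I)$, and we conclude as in \cref{thm:threshold}.
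\end{proof}

\section{Finite-Time Error Analysis: Final Iteration}
We now determine how large $X_\infty$ can be. Let $q:=Q(X_\infty)+\omega\ge0$. By~\eqref{eq:L} and~\eqref{eq:Xinf},
\begin{align}
KX_\infty+X_\infty K^\top=\alpha D\diag(q). \label{eq:stationary}
\end{align}
Thus the $n$ entries of $q$ determine the whole matrix. We first bound their discounted sums, and this step does not involve the mismatch.

\begin{lemma}\label{lem:q}
Let $\alpha<\alpha^*$ and $c:=(I-\gamma^2P)^{-1}q$. Then $0\le q\le c$ and $c_{\max}\le g_{\max}/(1-\alpha/\alpha^*)$.
\end{lemma}
\begin{proof}
The Neumann series gives $c\ge q$. Put $v_s=(X_\infty)_{ss}$ and $p_s=\gamma(PX_\infty)_{ss}$. By \cref{thm:threshold}, $p\ge0$. The diagonal of~\eqref{eq:stationary} and the definition~\eqref{eq:Q} give
\begin{align}
v=\frac\alpha2q+p,\qquad q=\omega+v-2p+\gamma^2Pv. \label{eq:vq}
\end{align}
Eliminating $p$, we obtain
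\begin{align}
(1-\alpha)q+(I-\gamma^2P)v=\omega. \label{eq:balance}
\end{align}
By~\eqref{eq:sobel}, this means $g=(1-\alpha)c+v$. Since $p\ge0$, we have $v\ge\frac\alpha2(I-\gamma^2P)c$. At a state where $c$ is largest,
\[
g_{\max}\ge(1-\alpha)c_{\max}+\frac\alpha2(1-\gamma^2)c_{\max}=\Big(1-\frac{\alpha}{\alpha^*}\Big)c_{\max}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gain}
Let $\alpha<2/(1+\gamma^2)$ and $\kappa\ge1$. Then
\begin{align}
\sup\frac{\lambda_{\max}(X_\infty)}{g_{\max}}=C(\alpha,\kappa):=
\begin{cases}
\dfrac{\alpha(1-\gamma^2)}{(1-\gamma\sqrt\kappa)\,(2-\alpha(1+\gamma^2))},&\kappa\gamma^2<1,\\[3mm]
\infty,&\kappa\gamma^2\ge1.
\end{cases} \label{eq:gain}
\end{align}
The supremum is over all finite MDPs with discount factor $\gamma$, all policies with $g_{\max}>0$, and all sampling distributions with mismatch at most $\kappa$.
\end{theorem}
\begin{proof}
We prove the upper bound here and the lower bound in \ref{app:sharp}. Assume that $\beta:=\gamma\sqrt\kappa<1$. We construct a diagonal matrix that dominates $X_\infty$.

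Let $h\ge0$ be a vector, $H=\diag(h)$ and $y\in\R^n$. Using $2\gamma y_sy_u\le\beta y_s^2+(\beta/\kappa)y_u^2$ and then~\eqref{eq:mismatch},
\begin{align}
y^\top(KH+HK^\top)y&=2\sum_sd_sh_sy_s^2-2\gamma\sum_{s,u}d_sP_{su}h_uy_sy_u\nonumber\\
&\ge\sum_sd_sy_s^2\,\big[(2-\beta)h-\beta Ph\big]_s. \label{eq:majorant}
\end{align}
The matrix $R:=((2-\beta)I-\beta P)^{-1}$ is nonnegative, with row sums $1/(2(1-\beta))$. Choose $h=\alpha Rq\ge0$. By~\eqref{eq:stationary} and~\eqref{eq:majorant},
\[
K(H-X_\infty)+(H-X_\infty)K^\top\succeq0 .
\]
\cref{lem:lyap} gives $X_\infty\preceq H$, so $\lambda_{\max}(X_\infty)\le h_{\max}$.

Next, $h=\alpha R(I-\gamma^2P)c$, and
\[
R(I-\gamma^2P)=\frac{\gamma^2}{\beta}I+\Big(1-\frac{\gamma^2(2-\beta)}{\beta}\Big)R .
\]
This matrix is nonnegative, because $\gamma\le\beta$ implies $\gamma^2(2-\beta)/\beta\le\beta(2-\beta)\le1$. Its row sums equal $(1-\gamma^2)/(2(1-\beta))$. Hence \cref{lem:q} yields
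\[
h_{\max}\le\frac{\alpha(1-\gamma^2)}{2(1-\beta)}\cdot\frac{g_{\max}}{1-\alpha/\alpha^*}=C(\alpha,\kappa)\,g_{\max}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:final}
Let $\alpha<\alpha^*$, and let $d$ have mismatch at most $\kappa<\gamma^{-2}$. Put $\varepsilon_k:=\sqrt{3n(k+1)\eta^k}\,\|V_0-V^\pi\|_2$. For every $k\ge0$ and every unit vector $y$,
\begin{align*}
\sqrt{\E[(y^\top(V_k-V^\pi))^2]}&\le\sqrt{C(\alpha,\kappa)g_{\max}}+\varepsilon_k,\\
\E[\|V_k-V^\pi\|_2]&\le\sqrt{nC(\alpha,\kappa)g_{\max}}+\varepsilon_k .
\end{align*}
\end{corollary}
\begin{proof}
Apply Minkowski's inequality to~\eqref{eq:split}. We have $Z_k\preceq X_\infty\preceq C(\alpha,\kappa)g_{\max}I$. Moreover, $\E[\|\Phi_kx_0\|_2^2]\le\varepsilon_k^2$ by~\eqref{eq:Phi} and \cref{lem:contraction}.
\end{proof}

Under stationary sampling,
\[
C(\alpha,1)=\frac{\alpha(1+\gamma)}{2-\alpha(1+\gamma^2)} .
\]
The errors at different states then average out as independent errors would. For a start distribution $\mu$, the estimate $\mu^\top V_k$ of the policy's value has limiting mean-squared error at most $C(\alpha,1)g_{\max}\|\mu\|_2^2$. For uniform $\mu$, this is of order $1/n$ at a fixed step-size, without any averaging over time. Since $X_\infty\ge0$, the same bound holds for the average of the absolute values of the entries of $X_\infty$.

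\section{Finite-Time Error Analysis: Averaged Iteration}
The spectral-norm bound also controls $\bar V_k:=\frac1k\sum_{i=0}^{k-1}V_i$ for every $\alpha<\alpha^*$.

\begin{theorem}\label{thm:average}
Let $d$ be stationary and $\alpha<\alpha^*$. For every $k\ge1$ and every unit vector $y$,
\begin{align*}
\sqrt{\E[(y^\top(\bar V_k-V^\pi))^2]}\le\sqrt{\frac{1+\gamma}{(1-\gamma)(1-\alpha/\alpha^*)}\cdot\frac{g_{\max}}{k\,d_{\min}}}+\frac{\sqrt{3n}\,\|V_0-V^\pi\|_2}{k(1-\sqrt\eta)^{3/2}} .
\end{align*}
For each $\gamma$ and $\alpha$, the factor multiplying $g_{\max}/(kd_{\min})$ cannot be decreased.
\end{theorem}
\begin{proof}
For $j\ge i$, we have $\E[z_jz_i^\top]=A^{j-i}Z_i$. By \cref{lem:mean} and \cref{thm:gain}, its spectral norm is at most $\rho^{j-i}C(\alpha,1)g_{\max}$. Summing over $i$ and $j$,
\[
\E\Big[\Big(\frac1k\sum_{i=0}^{k-1}y^\top z_i\Big)^2\Big]\le\frac{2C(\alpha,1)g_{\max}}{k(1-\rho)},
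\]
which is the square of the first term. The initial error contributes at most $\frac1k\sum_{i\ge0}\varepsilon_i$. With $t=\sqrt\eta$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\ge0}\sqrt{i+1}\,t^i\le\Big(\sum_{i\ge0}(i+1)t^i\Big)^{1/2}\Big(\sum_{i\ge0}t^i\Big)^{1/2}=(1-t)^{-3/2}.
\]
This proves the bound. Optimality is shown in \ref{app:sharp}.
\end{proof}

In the worst case, a constant step-size therefore inflates the asymptotic variance of the averaged iterate by exactly $1/(1-\alpha/\alpha^*)$. For $\alpha\le1/2$, this factor is below $2$ for every discount factor.

\section{Comparative Analysis}
\cref{table1} lists step-size conditions under i.i.d.\ observations.

\begin{table}[h]
\caption{Constant step-size conditions. The last column states whether divergence is shown for all larger step-sizes within the given class of features. The first condition is specialized to tabular features.}
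\centering
\small
\begin{tabular}{lllll}
\hline
Method & Features & Sampling distribution & Step-size & Converse\\
\hline
\citep{bhandari2021} & linear & stationary & $\alpha\le d_{\min}(1-\gamma)/8$ & no\\
\citep{lee2022} & tabular & stationary & $\alpha<1$ & no\\
\citep{sharifnassab2026} & tabular & arbitrary & $\alpha\le1$ & no\\
\citep{kobeissi2026} & linear & stationary & $\alpha<2/(1+\gamma)$ & yes, in mean square\\
This paper & tabular & arbitrary & $\alpha\le2/(1+\gamma^2)$ & yes, almost surely\\
\hline
\end{tabular}
\label{table1}
\end{table}

\subsection{Comparison with~\citep{lee2022}}
For $|r|\le1$, stationary sampling and $\alpha<1$, the bound on $\|X_k\|_2$ in~\citep{lee2022} contains the term
\[
\frac{9n\alpha^2}{(1-\gamma)^2(1-\rho^2)}\ge\frac{9n^2\alpha}{2(1-\gamma)^3}.
\]
The corresponding term here is $C(\alpha,1)g_{\max}$. It is at most $\alpha/(1-\gamma)^3$ for $\alpha\le1$, and at most $2\alpha/(1-\gamma)^2$ for $\alpha\le1/2$. In addition, \cref{thm:average} has no constant error term. On the other hand, our transient term decays somewhat more slowly: for $\alpha\le1$ we have $\rho^2\le\eta\le\rho$, whereas the rate in~\citep{lee2022} is $\rho^2$.

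\subsection{Comparison with~\citep{kobeissi2026}}
The threshold $2/(1+\gamma)$ of~\citep{kobeissi2026} is exact for general features. \cref{thm:threshold} shows that the tabular threshold is strictly larger for every $\gamma\in(0,1)$, and that it does not require stationary sampling. As $\gamma\to1$, the ratio of the two margins above $\alpha=1$ tends to two. We do not recommend $\alpha>1$ for noisy problems, since $C(\alpha,\kappa)$ increases with $\alpha$. The error bounds in~\citep{kobeissi2026} are stated in the $d$-weighted norm and are not implied by ours.

\subsection{Comparison with~\citep{chazan1969,frommer2023}}
These analyses take absolute values of the entries of the iteration matrix. For a matrix $J$ with zero diagonal, this leads to the condition $|1-\alpha|+\alpha\spr(J)<1$. By \cref{ex:cycle}, the resulting threshold cannot be raised even for cyclic updates. \cref{cor:sor} shows that independent random selection does raise it, for every irreducible $J\ge0$ with $\spr(J)<1$ and without any symmetry assumption.

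\subsection{Comparison with~\citep{pan2026,li2024,peng2026}}
These works control the error at each state, and the last two do so with high probability. A bound on the diagonal of $X_\infty$ controls $\lambda_{\max}(X_\infty)$ only up to a factor $n$. \cref{thm:gain} shows that this factor can be removed when $\kappa\gamma^2<1$. When $\kappa\gamma^2\ge1$, the spectral norm is unbounded, although the diagonal $v=g+(\alpha-1)c$ remains bounded by \cref{lem:q}.

\section*{Conclusion}
We studied the off-diagonal part of the error correlation matrix of tabular TD-learning. Its sign yields the exact step-size range $\alpha\le2/(1+\gamma^2)$, which lies strictly between the thresholds suggested by pathwise boundedness and by Schur stability of the mean. Its worst-case size is given by~\eqref{eq:gain}, in which the step-size and the sampling mismatch enter through separate factors. The larger range fails along the trajectory of a directed cycle. Whether it holds along the trajectories of reversible chains remains open.

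\begin{thebibliography}{99}

\bibitem{amortila2020} P.~Amortila, D.~Precup, P.~Panangaden, and M.~G. Bellemare. A distributional analysis of sampling-based reinforcement learning algorithms. In \emph{AISTATS}, 2020.

\bibitem{berman1994} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{bhandari2021} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{Operations Research}, 69(3):950--973, 2021.

\bibitem{chazan1969} D.~Chazan and W.~Miranker. Chaotic relaxation. \emph{Linear Algebra and its Applications}, 2:199--222, 1969.

\bibitem{chen2026} Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

\bibitem{damm2004} T.~Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.

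\bibitem{frommer2023} A.~Frommer and D.~B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. \emph{Numerical Algorithms}, 92:639--664, 2023.

\bibitem{furstenberg1983} H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel Journal of Mathematics}, 46:12--32, 1983.

\bibitem{hu2019} B.~Hu and U.~A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. In \emph{NeurIPS}, 2019.

\bibitem{kobeissi2026} Z.~Kobeissi and \'E.~Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.

\bibitem{lakshminarayanan2018} C.~Lakshminarayanan and C.~Szepesv\'ari. Linear stochastic approximation: How far does constant step-size and iterate averaging go? In \emph{AISTATS}, 2018.

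\bibitem{lee2022} D.~Lee and D.~Kim. Finite-time accuracy of temporal-difference learning under Schur-stable recursions. arXiv:2204.10479, 2022.

\bibitem{li2024} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1):222--236, 2024.

\bibitem{pan2026} H.-R. Pan and B.~Sch\"olkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

\bibitem{peng2026} Y.~Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

\bibitem{sharifnassab2026} A.~Sharifnassab and R.~S. Sutton. Tabular TD descends the absolute Bellman error. arXiv:2612.31756, 2026.

\bibitem{sobel1982} M.~J. Sobel. The variance of discounted Markov decision processes. \emph{Journal of Applied Probability}, 19(4):794--802, 1982.

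\bibitem{sutton1988} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3(1):9--44, 1988.

\bibitem{tsitsiklis1997} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.

\end{thebibliography}

\appendix

\section{Proof of~\cref{lem:mean}}\label{app:mean}
Put $F_s=d_s(1-P_{ss})\le d_s$. By stationarity, $F_s=\sum_{u\ne s}d_uP_{us}\le1-d_s$. Hence $F_s\le1/2$.

We have $A_{ss}=1-\alpha d_s(1-\gamma)-\alpha\gamma F_s$. The off-diagonal entries of $A$ are nonnegative, and they sum to $\alpha\gamma F_s$ both in row $s$ and in column $s$. So the absolute sums of this row and this column both equal
\[
\max\{1-\alpha d_s(1-\gamma),\ \alpha d_s(1-\gamma)+2\alpha\gamma F_s-1\}.
\]
The first expression is at most $\rho$. Since $n\ge2$, we have $d_s\le1-d_{\min}$. The second expression is therefore at most $\alpha-1-\alpha d_{\min}(1-\gamma)\le\rho$. Thus $\|A\|_1\le\rho$ and $\|A\|_\infty\le\rho$, and $\|A\|_2^2\le\|A\|_1\|A\|_\infty\le\rho^2$.

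\section{Proof of the second statement of~\cref{thm:threshold}}\label{app:divergence}
Let $n\ge\max\{3,\alpha\}$ and $P=(\one\one^\top-I)/(n-1)$, with uniform $d$ and zero rewards. The chain is irreducible and aperiodic, and $d$ is stationary. The matrix $A$ is nonnegative with row sums $\rho$. We have $V_k=\Phi_kV_0$, and $(s_k,s_k')$ is uniform over the ordered pairs of distinct states. Since $\alpha>\alpha^*$,
\[
\tau:=(1-\alpha)^2+\alpha^2\gamma^2-1>0 .
\]

We use the following theorem of Furstenberg and Kifer~\citep{furstenberg1983}. Let $A_0,A_1,\ldots$ be i.i.d.\ with finitely many values, all invertible. Suppose that these values have no common invariant subspace other than $\{0\}$ and $\R^n$. Then, for each $x\ne0$, almost surely
\[
\lim_{k\to\infty}\frac1k\log\|\Phi_kx\|_2=\chi:=\lim_{k\to\infty}\frac1k\E[\log\|\Phi_k\|_2].
\]

Here $\det A_k=1-\alpha\ne0$. Let $U$ be a common invariant subspace containing some $x\ne0$. Then $U$ is invariant under $e_s(e_s-\gamma e_u)^\top$ for all $s\ne u$. If $|x_s|$ is maximal, then $x_s-\gamma x_u\ne0$, so $e_s\in U$. Applying $e_u(e_u-\gamma e_s)^\top$ to $e_s$ gives $e_u\in U$ for every $u\ne s$. Hence $U=\R^n$, and it remains to prove that $\chi>0$ for large $n$.

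Since $\|\Phi_k\|_2\ge\|A_0^\top\cdots A_{k-1}^\top e_1\|_2$ and the factors are independent,
\begin{align}
2\chi\ge\inf_{\|y\|_2=1}\E[\log\|A_0^\top y\|_2^2]. \label{eq:chi}
\end{align}
Fix a unit vector $y$ and write $(s,u)=(s_0,s_0')$. The matrix $A_0^\top$ replaces $(y_s,y_u)$ by $((1-\alpha)y_s,\ y_u+\alpha\gamma y_s)$ and leaves the other coordinates unchanged. Therefore
\[
\|A_0^\top y\|_2^2=1+\tau y_s^2+2\alpha\gamma y_sy_u .
\]
This $2\times2$ block is invertible and does not depend on $n$. So $\|A_0^\top y\|_2^2\ge m$ for some $m\in(0,1]$ depending only on $\alpha$ and $\gamma$.

For $t\ge m$ and $t+\delta\ge m$, Taylor's theorem gives $\log(t+\delta)\ge\log t+\delta/t-\delta^2/(2m^2)$. With $\phi_s:=y_s/(1+\tau y_s^2)$, it follows that
\[
\log\|A_0^\top y\|_2^2\ge\log(1+\tau y_s^2)+2\alpha\gamma\,\phi_sy_u-\frac{2\alpha^2\gamma^2}{m^2}y_s^2y_u^2 .
\]
We sum the three terms over the ordered pairs $s\ne u$.
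\begin{enumerate}
\item By concavity, $\log(1+\tau y_s^2)\ge y_s^2\log(1+\tau)$. The first sum is thus at least $(n-1)\log(1+\tau)$.
\item We have $|\one^\top\phi-\one^\top y|\le\tau\sum_s|y_s|^3\le\tau$, so $(\one^\top\phi)(\one^\top y)\ge-\tau^2/4$. Also $\phi^\top y\le1$. Hence $\sum_{s\ne u}\phi_sy_u\ge-1-\tau^2/4$.
\item Finally, $\sum_{s\ne u}y_s^2y_u^2\le1$.
\end{enumerate}
Combining these bounds with~\eqref{eq:chi},
\[
2\chi\ge\frac{1}{n(n-1)}\Big\{(n-1)\log(1+\tau)-2\alpha\gamma\Big(1+\frac{\tau^2}{4}\Big)-\frac{2\alpha^2\gamma^2}{m^2}\Big\},
\]
which is positive for all sufficiently large $n$.

\section{Proof of the lower bounds in~\cref{thm:gain,thm:average}}\label{app:sharp}
\paragraph{Construction}
Fix integers $M\ge1$ and $N\ge2$. The states form $M$ layers of sizes $n_M=N$ and $n_\ell=\lfloor\kappa n_{\ell+1}\rfloor$ for $\ell<M$. From layer $\ell<M$, the chain moves to a uniform state of layer $\ell+1$. From layer $M$, it moves to a uniform state of layer $1$. Let $d$ be uniform. The column sums of $P$ are $n_\ell/n_{\ell+1}\le\kappa$ and $n_M/n_1\le1$, so the mismatch is at most $\kappa$.

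There are two equally likely actions, with identical transitions and with rewards $+1$ and $-1$. Thus $V^\pi=0$, $\omega=\one$ and $g_{\max}=1/(1-\gamma^2)$. Equation~\eqref{eq:stationary} becomes
\begin{align}
(I-\gamma P)X_\infty+X_\infty(I-\gamma P)^\top=\alpha\diag(q). \label{eq:layer}
\end{align}

\paragraph{A lower bound on $q$}
By \cref{lem:lyap} and a change of the time variable,
\[
X_\infty=\alpha\int_0^\infty e^{-2t}e^{\gamma Pt}\diag(q)e^{\gamma P^\top t}\,dt .
\]
All entries of $P$, and hence of $P^j$ for $j\ge1$, are at most $1/N$. So the entries of $Pe^{\gamma Pt}$ are at most $e^{\gamma t}/N$, while the rows of $e^{\gamma Pt}$ sum to $e^{\gamma t}$. Consequently,
\[
p_s=\gamma(PX_\infty)_{ss}\le\frac{\alpha\gamma\, q_{\max}}{2N(1-\gamma)}=O(1/N).
\]
By \cref{lem:q}, the implied constant depends only on $\alpha$ and $\gamma$. Eliminating $v$ from~\eqref{eq:vq} and using $Pp\ge0$ gives $q\ge\one+\frac\alpha2(I+\gamma^2P)q-p$. At a state where $q$ is smallest, this yields
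\begin{align}
q_{\min}\ge\frac{1-O(1/N)}{1-\alpha/\alpha^*}. \label{eq:qmin}
\end{align}

\paragraph{The final iterate}
For every $y\in\R^n$, equation~\eqref{eq:layer} gives
\begin{align}
\alpha q_{\min}\|y\|_2^2\le2y^\top X_\infty(I-\gamma P^\top)y\le2\lambda_{\max}(X_\infty)\|y\|_2\,\|(I-\gamma P^\top)y\|_2. \label{eq:test}
\end{align}
Let $f_\ell$ be the indicator of layer $\ell$ divided by $\sqrt{n_\ell}$. These vectors are orthonormal, and
\[
P^\top f_\ell=\sqrt{n_\ell/n_{\ell+1}}\,f_{\ell+1}\quad(\ell<M),\qquad P^\top f_M=\sqrt{n_M/n_1}\,f_1 .
\]
Put $\beta=\gamma\sqrt\kappa$, $t=\max\{1,\beta\}$ and $y=\sum_{\ell=1}^Mt^\ell f_\ell$. Let $N\to\infty$ with $M$ fixed, so that $n_\ell/n_{\ell+1}\to\kappa$. In $(I-\gamma P^\top)y$, the coefficient of $f_\ell$ for $\ell\ge2$ tends to $t^\ell-\beta t^{\ell-1}=(1-\beta)_+t^\ell$. The coefficient of $f_1$ tends to $t\{1-\gamma(t/\sqrt\kappa)^{M-1}\}$, which lies in $[0,t]$ because $t\le\sqrt\kappa$. As $\|y\|_2^2\ge Mt^2$,
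\[
\limsup_{N\to\infty}\frac{\|(I-\gamma P^\top)y\|_2^2}{\|y\|_2^2}\le(1-\beta)_+^2+\frac1M .
\]
Together with~\eqref{eq:qmin} and~\eqref{eq:test}, this gives
\[
\liminf_{N\to\infty}\frac{\lambda_{\max}(X_\infty)}{g_{\max}}\ge\frac{\alpha(1-\gamma^2)}{(2-\alpha(1+\gamma^2))\sqrt{(1-\beta)_+^2+1/M}} .
\]
Letting $M\to\infty$ proves the lower bound in both cases of~\eqref{eq:gain}.

The supremum is unchanged if only irreducible aperiodic chains are allowed. Indeed, replacing $P$ by $(1-\epsilon)P+\epsilon\one d^\top$ preserves~\eqref{eq:mismatch} and $g$. Moreover, $X_\infty$ depends continuously on $P$ by~\eqref{eq:Xinf}, since $\spr(\cL)<1$.

\paragraph{The averaged iterate}
Take $M=1$, so that $n=N$, $P=\one\one^\top/n$ and $d$ is stationary. Let $V_0=V^\pi$ and $y=\one/\sqrt n$. Then $A^\top y=\rho y$, and~\eqref{eq:layer} gives $2(1-\gamma)y^\top X_\infty y\ge\alpha q_{\min}$. For $j\ge i$, we have $\E[(y^\top z_j)(y^\top z_i)]=\rho^{j-i}y^\top Z_iy$. Using~\eqref{eq:qmin} and $1-\rho=\alpha(1-\gamma)/n$,
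\[
\lim_{k\to\infty}k\,\E[(y^\top(\bar V_k-V^\pi))^2]=\frac{1+\rho}{1-\rho}\,y^\top X_\infty y\ge\frac{n\,(1-O(1/n))}{(1-\gamma)^2(1-\alpha/\alpha^*)} .
\]
In this example, $(1+\gamma)g_{\max}/d_{\min}=n/(1-\gamma)$. The ratio of the right-hand side to the leading constant of \cref{thm:average} therefore tends to one as $n\to\infty$.

\end{document}
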